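# The Multiview Information Bottleneck Recovers Posterior Variances up to a Sharp, Model-Free Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning is often applied to views that are too noisy to determine the latent variable behind them. The natural target is then the posterior distribution. Recent work argued that the multiview information bottleneck recovers this posterior at some unspecified trade-off parameter $\beta$, provided the model is identifiable and its posteriors form a finite-dimensional family. We prove a guarantee that holds at every $\beta$ and needs neither condition. For any prior, any augmentation and any square-integrable function of the latent, the mean posterior variance given the input is at least $1-(1+\beta)^{-1/2}$ times that given an optimal representation. This factor is best possible, and we determine it for any number of views. For deterministic encoders the factor is at least $1-5(1+\beta)^{-1/2}$. We also find the worst-case error of the whole posterior up to constants. With $m\ge3$ latent states it is $\log(1+\sqrt m\,(1+\beta)^{-1/4})$ in relative entropy. Exact recovery, as originally claimed, fails already for Gaussian data, and we characterise when it holds for deterministic encoders.

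## 1 Introduction

A representation should preserve what an observation says about its latent cause. Multiview self-supervised learning (SSL) pursues this without a generative model, by asking the representation of one view to predict another. When each view determines the latent content, suitable objectives are known to recover it (Zimmermann et al., 2021; von Kügelgen et al., 2021). When views are noisy, the most one can hope to recover is the posterior.

De Llanza Varona, Singh & Buckley (2025) approached this second case through sufficient statistics. They assume that likelihood ratios separate latent values and that the posteriors form a finite-dimensional manifold. Their main result states that, for some $\beta$, a minimiser of the multiview information bottleneck is an invertible function of the posterior. It gives no value of $\beta$ and no guarantee at a given $\beta$. It also needs a further hypothesis: in a Gaussian model satisfying both assumptions, no $\beta$ works (Section 4.1).

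We replace it by a quantitative statement that holds in every model. If $T$ is an optimal representation of the view $X$, then for every square-integrable function $h$ of the latent,
$$\Big(1-\frac1{\sqrt{1+\beta}}\Big)\,\mathbb E\operatorname{Var}[h\mid T]\;\le\;\mathbb E\operatorname{Var}[h\mid X]\;\le\;\mathbb E\operatorname{Var}[h\mid T].$$
Thus $\beta$ can be chosen from the desired relative accuracy alone. The bound involves no redundancy, rank or dimension parameter, and its constant cannot be improved. From it we derive optimal rates for the whole posterior. We also give a necessary and sufficient condition for the original exact conclusion. Two toy models supply the matching lower bounds.

### 1.1 Related work

**Posteriors from SSL.** Besides the work above, Kirchhof et al. (2023) prove that a probabilistic contrastive loss recovers the posterior. Their theorem assumes von Mises–Fisher posteriors and a uniform latent distribution on the sphere. We allow arbitrary priors and likelihoods.

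**Redundancy and approximate sufficiency.** Federici et al. (2020) and Tosh et al. (2021) require the views to be exactly or nearly redundant for the task. Lee et al. (2021) use conditional independence together with a rank condition. Lin & Mei (2025) bound downstream risk by a constant multiple of the augmentation error plus a term measuring the information lost about the other view. We bound the excess over the Bayes risk, and our bound tends to zero however noisy the views are.

**Spectral accounts.** The operator linking two views is the product of the view-to-latent operator with its adjoint. This underlies the spectral theory of SSL (HaoChen et al., 2021). Luthra et al. (2026) use it to express how much of a task survives a whitened objective through the task's overlap with the leading eigenspace. We use the same factorisation, with an additional projection that yields a relative error independent of the task and the spectrum.

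**Information bottleneck.** Its stability is governed by maximal correlation (Chechik et al., 2005; Wu et al., 2019). The closest technical predecessor is Wu & Fischer (2020), whose second-order condition is essentially our Lemma 2. That condition concerns the prediction target, here the other view, and our contribution is to obtain sharp conclusions about the unobserved latent. It is also known that optimal randomised encoders factor through a sufficient statistic (Tishby et al., 1999; Armstrong, 2026; Domb, 2026), and that continuous deterministic encoders have infinite information cost (Cvitkovic & Koliander, 2019).

## 2 Background

### 2.1 Sufficiency

All spaces are standard Borel, logarithms are natural, and $\|\cdot\|$ is the $L^2$ norm. A latent $\theta\sim\pi$ generates views $X,X_1,\dots,X_n$, which are independent given $\theta$ and share a likelihood $l(\cdot\mid\theta)$. Write $Y=(X_1,\dots,X_n)$. The usual two-view setting is $n=1$, where we also write $Y=X'$.

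Let $S=p(\theta\mid X)$, regarded as a random probability measure. Then $\theta$ and $X$ are independent given $S$. A representation $T$ of $X$ is *sufficient* if $p(\theta\mid T)=S$ almost surely. So $S$ is a function of every sufficient representation, and is the minimal sufficient statistic under $\pi$.

### 2.2 SSL Objectives

An *encoder* is a Markov kernel producing $T$ from $X$, with $I[X;T]<\infty$. The multiview bottleneck (Federici et al., 2020) is
$$\mathcal L[T]=I[X;T\mid Y]-\beta I[T;Y]=I[X;T]-(1+\beta)I[T;Y],\qquad\beta>0.\tag{1}$$
If $I[X;Y]<\infty$, the finiteness requirement only excludes kernels of infinite loss.

We consider two classes. The *randomised* class contains all encoders. The *deterministic* class contains those of the form $T=t(X)$, which are then discrete with $I[X;T]=H[T]$ (Strouse & Schwab, 2017). Minimisers are taken within the class under discussion. An *$\varepsilon$-minimiser* has loss within $\varepsilon$ of the infimum. Throughout, $\gamma=1/(1+\beta)$.

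### 2.3 Bayes Optimality

For $h=h(\theta)\in L^2(\pi)$, define
$$V_h=\mathbb E\operatorname{Var}[h\mid T],\qquad \Delta_h=\mathbb E\big(\mathbb E[h\mid X]-\mathbb E[h\mid T]\big)^2=V_h-\mathbb E\operatorname{Var}[h\mid X].$$
The quantity $\Delta_h$ is the squared error of the posterior mean read from $T$. It is also the amount by which $T$ inflates the mean posterior variance. It vanishes for all $h$ exactly when $T$ is sufficient.

## 3 Theory

For $\eta\ge0$, let $\lambda_n(\eta)$ be the largest root of
$$n\lambda^2=\eta\,\big(1+(n-1)\lambda\big).$$
Thus $\lambda_1(\eta)=\sqrt\eta$, and in general $\lambda_n(\eta)\le\eta+\sqrt{\eta/n}$. Set
$$\lambda=\lambda_n(\gamma)\ \text{ in the randomised class},\qquad\lambda=\lambda_n(25\gamma)\ \text{ in the deterministic class}.$$
With two views these equal $(1+\beta)^{-1/2}$ and $5(1+\beta)^{-1/2}$. Our main result places no condition on $\pi$ or $l$.

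**Proposition 1 (Multiview Posteriors at Every $\beta$).** *Let $\beta>0$, and let $T$ minimise (1) in either class.*

*(a) For every $h\in L^2(\pi)$,*
$$\Delta_h\le\lambda V_h,\qquad\text{equivalently}\qquad(1-\lambda)\,\mathbb E\operatorname{Var}[h\mid T]\le\mathbb E\operatorname{Var}[h\mid X].\tag{2}$$

*(b) The representation contains nothing beyond the posterior: $I[X;T\mid S]=0$. In the deterministic class, $T$ is a function of $S$, and the decoder $t\mapsto p(\theta\mid T=t)$ is injective.*

*Minimisers exist in both classes whenever $I[X;Y]<\infty$. For every $n$ and $\beta$, some model has a minimiser in both classes and an $h$ with $\Delta_h=\lambda_n(\gamma)V_h>0$. Hence the randomised constant is optimal, and the deterministic one is optimal up to a universal factor.*

**Proof Sketch.** Consider the residual $f=\mathbb E[h\mid X]-\mathbb E[h\mid T]$. Appending a bit to $T$ cannot lower the loss, so $f$ is hard to predict from $(T,Y)$. On the other hand, if $\Delta_h/V_h$ is large, then $f$ has a large projection onto functions of the form $a(\theta)+c\,\mathbb E[h\mid T]$. Running the same encoder on the other views gives an unbiased estimate of this projection, and hence a good predictor of $f$. Comparing the two statements gives the quadratic equation for $\lambda$. Full proofs of all results are in the appendices.

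The relative form of (2) covers both the noisy and the recoverable regimes. If a feature $h(\theta)$ is determined by one view and $\lambda<1$, then it is determined by $T$. Input-dependent uncertainty is preserved too. Applying (2) to $h$ and $h^2$, and using Cauchy–Schwarz, gives
$$\mathbb E\big|\operatorname{Var}[h\mid X]-\operatorname{Var}[h\mid T]\big|\le3\sqrt{\lambda\,\mathbb Eh^4}.$$

We next compare entire distributions. For a label $C$ that is a function of $\theta$, recall that $I[X;C\mid T]=\mathbb E\,D_{KL}[p(C\mid X)\,\|\,p(C\mid T)]$. Let $\mathcal W_1$ be the Euclidean Wasserstein distance.

**Proposition 2 (Whole Posteriors).** *Let $T$ be a minimiser in either class.*

*(a) If $C$ is a function of $\theta$ with at most $m$ values, then*
$$I[X;C\mid T]\le2\log\big(1+\sqrt{(m-1)\lambda}\big).$$
*If $I[X;\theta]<\infty$, then $I[X;\theta\mid T]\to0$ as $\beta\to\infty$.*

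*(b) If $\theta\in[0,1]^d$ with $d\ge3$, then $\mathbb E\,\mathcal W_1\big(p(\theta\mid X),p(\theta\mid T)\big)\le6\sqrt d\,\lambda^{1/d}$.*

*(c) Both rates are optimal for two views. For all $\beta>0$ and $m\ge3$, there is a model with at most $m$ latent states in which every minimiser, in either class, satisfies*
$$I[X;\theta\mid T]\ge\tfrac1{18}\log\big(1+\sqrt{m-1}\,(1+\beta)^{-1/4}\big).$$
*For all $\beta>0$ and $d\ge3$, there is a model on $[0,1]^d$ in which every minimiser has mean Wasserstein error at least $\frac1{16}(1+\beta)^{-1/(2d)}$.*

Three latent states therefore already slow the worst-case rate from $\beta^{-1/2}$ for variances to $\beta^{-1/4}$ for relative entropy.

The next result identifies when the exact conclusion of De Llanza Varona et al. (2025) holds. If $S$ is discrete with finite entropy, define
$$1+\beta_c=\sup_B\frac{H[S\mid S\in B]}{I[S;Y\mid S\in B]},$$
where $B$ ranges over sets of at least two atoms of $S$, and $\beta_c=0$ if $S$ is constant. For all other $S$, set $\beta_c=\infty$.

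**Proposition 3 (Exact Recovery).** *In the deterministic class, the minimisers for $\beta>\beta_c$ are precisely the invertible functions of $S$. For $\beta<\beta_c$, no minimiser is sufficient. If $S$ takes finitely many values then $\beta_c<\infty$, and for finite latent spaces the converse holds.*

Finally, exact optimisation is not needed for bounded tasks.

**Proposition 4 (Inexact Optimisation).** *Let $n=1$ and $0\le h\le1$. Every representation $T$ of $X$ satisfies*
$$\Delta_h\le\big(\tfrac12V_h^2\,I[X;X'\mid T]\big)^{1/3}.\tag{3}$$
*Every $\varepsilon$-minimiser in either class satisfies*
$$\Delta_h\le5\sqrt\gamma\,V_h+\big(\tfrac12V_h^2\gamma\varepsilon\big)^{1/3}.\tag{4}$$
*The exponent $1/3$ is optimal in both bounds.*

Inequality (3) also applies to InfoNCE in its Donsker–Varadhan form, whose loss is at least $-I[T;X']$ for any critic. If that loss is within $\delta$ of $-I[X;X']>-\infty$, then $I[X;X'\mid T]\le\delta$. Since $V_h\le1/4$, we get $\Delta_h\le(\delta/32)^{1/3}$. The case $\delta=0$ is the one treated in the proof of Proposition 2 of De Llanza Varona et al. (2025), and it needs neither of their two assumptions.

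## 4 Toy Models

We establish the lower bounds by analysing two explicit models.

### 4.1 Toy Model 1

Let $\theta\sim\mathcal N(0,1)$ and $l(\cdot\mid\theta)=\mathcal N(\sqrt a\,\theta,\,1-a)$, with $0<a<1$. Likelihood ratios separate latent values, and the posteriors $\mathcal N(\sqrt a\,x,\,1-a)$ form a one-dimensional family. Both assumptions of De Llanza Varona et al. (2025) therefore hold.

A sufficient representation determines $X$, so its loss is infinite. A constant representation has loss zero. Thus no minimiser is sufficient, whatever $\beta$ is.

At $a=\lambda_n(\gamma)$ the constant encoder is a minimiser (Appendix B.1). For $h=\theta$ it has $V_h=1$ and $\Delta_h=\lambda_n(\gamma)$, which is the equality case of Proposition 1.

### 4.2 Toy Model 2

Take $n=1$, integers $k\ge1$ and $b\ge2$, and numbers $w,q\in(0,\frac12]$. The latent is $0$ with probability $w$, and is otherwise uniform on the pairs $(j,s)\in[k]\times[b]$. A view is either a word in $[b]^k$ or a blank $*$.

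- Given $\theta=0$, with probability $1/2$ the view is a uniform word.
- Given $\theta=(j,s)$, with probability $q$ it is a uniform word subject to $x_j=s$.
- In all remaining cases it is blank.

Let $Z$ indicate that $X$ is a word. The letters of a word are informative about $\theta$, but say very little about the next view. The bottleneck consequently discards them.

**Proposition 5 (Discarded Letters).** *Suppose $w=\frac12$ and $32bq^4<k^2\gamma$. Then every minimiser, in either class, depends on $X$ only through $Z$, and $I[X;\theta\mid T]\ge\frac q2\log b$.*

Appendix B uses this model to prove the lower bounds in Propositions 2 and 4.

## 5 Limitations and Discussion

Our results concern population losses and unrestricted encoders, although (2) only uses the fact that no appended bit lowers the loss. The views must share a likelihood, since the proof runs one encoder on all of them. The decoder $p(\theta\mid T)$ need not be linear, and learning it requires labels or a model.

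Two quantitative questions remain open. For deterministic encoders and two views, the best universal constant in front of $(1+\beta)^{-1/2}$ lies between $1$ and $5$, and our bound is informative only for $\beta>24$. For $n>1$ we have the exact randomised constant in (2), but do not claim that the rates of Proposition 2 are optimal.

## A Appendix

Fix $h\in L^2(\pi)$ and write
$$m_X=\mathbb E[h\mid X],\qquad m_T=\mathbb E[h\mid T],\qquad f=m_X-m_T,\qquad \Delta=\Delta_h,\qquad V=V_h.$$
Since $\mathbb E[h\mid X,T]=m_X$, we have $\mathbb E[f\mid T]=0$ and $\Delta=\|f\|^2=\mathbb E[f\,(h-m_T)]$.

### A.1 From Views to the Latent Variable

**Lemma 1 (Transfer).** *For any representation $T$ of $X$, if $\|\mathbb E[f\mid T,Y]\|^2\le\eta\Delta$, then $\Delta\le\lambda_n(\eta)V$.*

*Proof.* Assume $\Delta>0$. Let $\Pi$ be the orthogonal projection onto the closed subspace $L^2(\theta)+\mathbb R\,m_T$. Write
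$$\Pi f=a(\theta)+c\,m_T,\qquad\xi=f-\Pi f,\qquad\|\Pi f\|^2=\mu\Delta.$$
Then $\mathbb E[\xi\mid\theta]=0$ and $\|\xi\|^2=(1-\mu)\Delta$. The subspace contains $h-m_T$, so
$$\Delta=\mathbb E[\Pi f\,(h-m_T)]\le\sqrt{\mu\Delta V}.$$
Hence $\Delta\le\mu V$, and it remains to bound $\mu$.

Apply the encoder independently to each $X_i$ to obtain $T_i$. Let $f_i,m_{T_i},\xi_i$ be the functions $f,m_T,\xi$ evaluated at $(\theta,X_i,T_i)$. Define
$$G=c\,m_T+\frac1n\sum_{i=1}^n(f_i-c\,m_{T_i})=\Pi f+\frac1n\sum_{i=1}^n\xi_i.$$
Given $\theta$, the $\xi_i$ are centred, independent of one another, and independent of $(X,T)$. The second expression for $G$ therefore gives
$$\mathbb E[fG]=\mu\Delta,\qquad\|G\|^2=\Big(\mu+\frac{1-\mu}n\Big)\Delta.$$
By the first expression, $G$ is a function of $(T,Y,T_1,\dots,T_n)$. Given $Y$, the tuple $(T_1,\dots,T_n)$ is independent of $(X,T)$. Thus
$$\mu\Delta=\mathbb E\big[\mathbb E[f\mid T,Y]\,G\big]\le\sqrt{\eta\Delta}\,\|G\|.$$
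Squaring gives $n\mu^2\le\eta(1+(n-1)\mu)$, so $\mu\le\lambda_n(\eta)$. □

### A.2 Appending One Bit

If $U$ is a bit generated from $(X,T)$, the chain rule gives
$$\mathcal L[(T,U)]-\mathcal L[T]=I[X;U\mid T]-(1+\beta)I[U;Y\mid T].\tag{5}$$

**Lemma 2 (cf. Wu & Fischer, 2020).** *A randomised minimiser satisfies $\|\mathbb E[f\mid T,Y]\|^2\le\gamma\Delta$.*

*Proof.* Let $\varphi(X,T)$ be bounded with $\mathbb E[\varphi\mid T]=0$. For small $\delta$, draw $U\in\{-1,1\}$ with $\mathbb E[U\mid X,T]=\delta\varphi$. Given $T$, this sign is fair. A sign with mean $z$ has divergence $z^2/2+O(z^4)$ from a fair sign. So (5) equals
$$\tfrac{\delta^2}2\big(\|\varphi\|^2-(1+\beta)\|\mathbb E[\varphi\mid T,Y]\|^2\big)+O(\delta^4).$$
This is nonnegative, so $\|\mathbb E[\varphi\mid T,Y]\|^2\le\gamma\|\varphi\|^2$. Truncating $f$ and recentring given $T$ produces such functions $\varphi$ converging to $f$ in $L^2$. □

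A deterministic encoder cannot append a weakly biased bit, so we use thresholds instead. Passing from events to correlations through level sets is classical (Bradley, 1983). We prove the entropy version that we need.

**Lemma 3 (Thresholds).** *Let $F$ be real with variance $\sigma^2<\infty$, let $Y$ be any random variable, and put $U_s=\mathbf 1\{F>s\}$. Suppose $I[U_s;Y]\le\gamma(H[U_s]+\varepsilon_s)$ for all $s$, where $\varepsilon_s\ge0$ is measurable in $s$. Then*
$$\|\mathbb E[F\mid Y]-\mathbb EF\|\le\sqrt\gamma\Big(5\sigma+\int\sqrt{\varepsilon_s/2}\,ds\Big).$$

*Proof.* Write $\mathrm{kl}(u\|a)$ for the divergence between Bernoulli laws.

*Step 1: a scalar inequality.* Let $0<a<1$ and $u\in[0,1]$. Put $b=\min(a,1-a)$, $L=\log(e/b)$ and $\kappa=\mathrm{kl}(u\|a)$. We claim that
$$|u-a|\le\min(1,2\kappa/L)+2\sqrt{1.1\sqrt b\,\kappa/L}.\tag{6}$$
By symmetry take $a=b$, and assume $\kappa>0$. For real $z$, the variational formula for relative entropy gives
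$$z(u-a)\le\kappa+\log(1-a+ae^z)-az\le\kappa+a(e^z-1-z).$$
For $x\ge0$ we have $e^x-1-x\le xe^x/3$. Indeed, by the power series, the difference is at least $x(24-12x+x^3)/72\ge0$. So for $|z|\le x=L/2$,
$$a(e^z-1-z)\le az^2\,\frac{e^x-1-x}{x^2}\le\frac{2\sqrt{ea}}{3L}z^2\le vz^2,\qquad v=\frac{1.1\sqrt a}L.$$
Hence $|u-a|\le\kappa/z+vz$ for $0<z\le L/2$. Taking $z=\min(L/2,\sqrt{\kappa/v})$ gives $|u-a|\le2\kappa/L+2\sqrt{v\kappa}$. Together with $|u-a|\le1$, this proves (6).

*Step 2: removing the slack.* Assume $\mathbb EF=0$. Let $a_s=P(F>s)$ and $d_s=P(F>s\mid Y)-a_s$, so that $\mathbb E[F\mid Y]=\int d_s\,ds$. Levels with $a_s\in\{0,1\}$ contribute nothing. For the others, let $\alpha_s=H[U_s]/(H[U_s]+\varepsilon_s)$.

We have $I[U_s;Y]=\mathbb E\,\mathrm{kl}(a_s+d_s\|a_s)$, so convexity gives
$$\mathbb E\,\mathrm{kl}(a_s+\alpha_sd_s\|a_s)\le\gamma H[U_s],\qquad\mathbb E\,\mathrm{kl}(a_s+(1-\alpha_s)d_s\|a_s)\le\gamma\varepsilon_s.$$
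By the inequalities of Pinsker and Minkowski, $\|\int(1-\alpha_s)d_s\,ds\|\le\int\sqrt{\gamma\varepsilon_s/2}\,ds$.

*Step 3: summing the levels.* Apply (6) with $u=a_s+\alpha_sd_s$, and call its two terms $A_s$ and $B_s$. Let $b_s=\min(a_s,1-a_s)$. Since $H[U_s]\le b_s\log(e/b_s)$,
$$0\le A_s\le1,\qquad\mathbb EA_s\le2\gamma b_s,\qquad\|B_s\|\le2\sqrt{1.1\gamma}\,b_s^{3/4}.$$
Among $[0,1]$-valued functions with a given integral, $\int|s|A_s\,ds$ is smallest for the indicator of a centred interval. This gives $(\int A_s\,ds)^2\le4\int|s|A_s\,ds$. Also $\int|s|b_s\,ds\le\sigma^2/2$ by the tail formula for $\mathbb EF^2$. Therefore
$$\Big\|\int A_s\,ds\Big\|\le2\sqrt\gamma\,\sigma.$$
For the other term, realise the law of $F$ as a nondecreasing function of a uniform variable $W\in(0,1)$. Let $\Phi(w)=\min(w,1-w)^{3/4}$. Then $b_s^{3/4}=-\mathbb E[\Phi'(W)(U_s-a_s)]$, and $\mathbb E\Phi'(W)^2=9\sqrt2/8<1.6$. Integrating over $s$,
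$$\int b_s^{3/4}\,ds=-\mathbb E[\Phi'(W)F]\le\sqrt{1.6}\,\sigma.$$
Fubini applies because $\int|U_s-a_s|\,ds\le|F|+\mathbb E|F|$. Altogether,
$$\Big\|\int\alpha_sd_s\,ds\Big\|\le(2+2\sqrt{1.76})\sqrt\gamma\,\sigma\le5\sqrt\gamma\,\sigma.\qquad\square$$

**Lemma 4.** *A minimiser in either class satisfies $\|\mathbb E[f\mid T,Y]\|\le5\sqrt{\gamma\Delta}$. If $0\le h\le1$, an $\varepsilon$-minimiser satisfies*
$$\|\mathbb E[f\mid T,Y]\|\le5\sqrt{\gamma\Delta}+\sqrt{\gamma\varepsilon/2}.$$

*Proof.* Let $U_s=\mathbf 1\{m_X>s\}$ and
$$\varepsilon_s(t)=\big((1+\beta)I[U_s;Y\mid T=t]-H[U_s\mid T=t]\big)_+.$$
Appending the bit $U_s\mathbf 1\{\varepsilon_s(T)>0\}$ keeps the encoder in its class. By (5) it lowers the loss by $\mathbb E\varepsilon_s(T)$, so $\mathbb E\varepsilon_s(T)\le\varepsilon$.

Apply Lemma 3 to $F=m_X$ conditionally on $T=t$, and take the $L^2$ norm over $t$. Since $\mathbb E\operatorname{Var}[m_X\mid T]=\Delta$, Minkowski's inequality gives
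$$\|\mathbb E[f\mid T,Y]\|\le\sqrt\gamma\Big(5\sqrt\Delta+\int\sqrt{\mathbb E\varepsilon_s(T)/2}\,ds\Big).$$
The integrand vanishes everywhere if $\varepsilon=0$, and vanishes outside $[0,1]$ if $0\le h\le1$. □

### A.3 Minimality and Existence

We use the following derandomisation twice. Suppose $\tilde T=\psi(X,W)$ is discrete with finite entropy, where $W$ is independent of $(\theta,X,Y)$. Since $I[\tilde T;Y\mid W]\ge I[\tilde T;Y]$,
$$\mathbb E_W\,\mathcal L[\psi(\cdot,W)]\le H[\tilde T]-(1+\beta)I[\tilde T;Y]-I[\tilde T;W].\tag{7}$$

**Lemma 5 (Minimality).** *Proposition 1(b) holds.*

*Proof.* Draw $\tilde T$ from $p(T\mid S)$. By sufficiency of $S$, the pairs $(\tilde T,Y)$ and $(T,Y)$ have the same law. Also $I[X;\tilde T]=I[S;T]=I[X;T]-I[X;T\mid S]$. So a randomised minimiser has $I[X;T\mid S]=0$.

For a deterministic minimiser, label its values by positive integers. Write $\tilde T=\psi(S,W)$, with $W$ uniform and $\psi(S,\cdot)$ the quantile function of $p(T\mid S)$. The right side of (7) is $\mathcal L[T]-I[\tilde T;W]$, so $I[\tilde T;W]=0$. Thus the variables $\psi(S,w)$ have the same law for almost every $w$. They are nondecreasing in $w$, and ordered variables with the same law agree almost surely. Hence $p(T\mid S)$ is almost surely a point mass.

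Finally, suppose two values of $T$ had the same posterior. Merging them would preserve $I[T;Y]$ and strictly lower $H[T]$, which is impossible. □

The next argument combines the rate–distortion form of the bottleneck (Harremoës & Tishby, 2007) with a standard compactness method (Csiszár, 1974).

**Lemma 6 (Existence).** *If $I[X;Y]<\infty$, both classes contain a minimiser.*

*Proof.* Identify the range of $Y$ with a Borel subset of $[0,1]$. Let $\mathcal M$ be the weakly compact space of probability measures on $[0,1]$, and let $R=p(Y\mid X)\in\mathcal M$. For every encoder,
$$\mathcal L[T]+(1+\beta)I[X;Y]=I[X;T]+(1+\beta)\,\mathbb ED_{KL}[R\,\|\,p(Y\mid T)].\tag{8}$$
The laws of pairs $(R,Q)$ on $\mathcal M^2$ with the given first marginal form a compact set. Relative entropy is jointly lower semicontinuous, so
$$J=I[R;Q]+(1+\beta)\,\mathbb ED_{KL}[R\,\|\,Q]$$
attains a minimum on that set.

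Choosing $Q=p(Y\mid T)$ shows that $\min J$ is at most (8) for every encoder, and in particular is finite. Conversely, use an optimal $Q$, drawn given $R$, as the encoder. It has $I[X;Q]=I[R;Q]$, and replacing $Q$ by $p(Y\mid Q)$ inside the divergence cannot increase its mean. So its value of (8) is at most $\min J$, and it is a randomised minimiser.

For the deterministic class, replace $I[R;Q]$ by $H[Q]=I[Q;Q]$, which is also lower semicontinuous. The same argument gives a discrete, possibly randomised $Q$ for which $H[Q]-(1+\beta)I[Q;Y]$ is at most the deterministic infimum. Write $Q=\psi(X,W)$. By (7), some $\psi(\cdot,w)$ attains that infimum. □

*Proof of Proposition 1.* For (a), apply Lemma 1 with $\eta=\gamma$ from Lemma 2, or with $\eta=25\gamma$ from Lemma 4. Lemmas 5 and 6 give (b) and existence. The equality case is proved in Appendix B.1. The quadratic formula gives $\lambda_n(25\gamma)\le25\lambda_n(\gamma)$, which proves the last claim. □

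### A.4 Whole Posteriors

*Proof of Proposition 2(a).* For each value $c$, let $r_c=P(C=c\mid X)$, $s_c=P(C=c\mid T)$ and $\sigma_c^2=\operatorname{Var}[r_c\mid T]$. Terms with $s_c=0$ vanish. Apply Jensen's inequality under the conditional law given $T$, tilted by $r_c/s_c$:
$$\mathbb E\Big[r_c\log\frac{r_c}{s_c}\,\Big|\,T\Big]\le s_c\log\Big(1+\frac{\sigma_c^2}{s_c^2}\Big)\le2s_c\log\Big(1+\frac{\sigma_c}{s_c}\Big).$$
Summing over $c$ and applying Jensen again gives $I[X;C\mid T]\le2\log(1+\sum_c\mathbb E\sigma_c)$. With $\pi_c=P(C=c)$, inequality (2) and Cauchy–Schwarz give
$$\sum_c\mathbb E\sigma_c\le\sum_c\sqrt{\lambda\pi_c(1-\pi_c)}\le\sqrt{(m-1)\lambda}.$$
For the limit, $I[T;\theta]\ge I[T;C]$ implies
$$I[X;\theta\mid T]\le I[X;\theta]-I[X;C]+I[X;C\mid T].$$
Let $\beta\to\infty$, and then use that $I[X;\theta]$ is the supremum of $I[X;C]$ over finite-valued functions $C$ of $\theta$. □

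*Proof of Proposition 2(b).* We use dyadic approximation, as in Weed & Bach (2019). Assume $\lambda\le1$, since otherwise the claim is trivial. Let $\mathcal D_j$ be the partition into cubes of side $2^{-j}$. Approximating a Lipschitz function by its values at the centres of successive cubes gives
$$\mathcal W_1(\mu,\nu)\le\sqrt d\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sum_{D\in\mathcal D_j}|\mu(D)-\nu(D)|\Big).$$
For the two posteriors, (2) bounds the mean of the inner sum by $\sum_D\sqrt{\lambda\pi(D)}\le\sqrt{2^{jd}\lambda}$. Take $J=\lfloor d^{-1}\log_2(1/\lambda)\rfloor$. As $d\ge3$, the mean of the bracket is at most $\big(2+(1-2^{-1/2})^{-1}\big)\lambda^{1/d}\le6\lambda^{1/d}$. □

### A.5 Exact Recovery

*Proof of Proposition 3.* If an encoder is sufficient, then $S$ is a function of $T$, so $H[S]=I[X;S]\le I[X;T]<\infty$. We may therefore assume that $S$ is discrete with finite entropy. Then $I[X;Y]=I[S;Y]<\infty$. By Lemmas 5 and 6, minimisers exist and are functions of $S$. For such a function, with level sets $B$,
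$$\mathcal L[T]-\mathcal L[S]=\sum_BP(S\in B)\Big((1+\beta)I[S;Y\mid S\in B]-H[S\mid S\in B]\Big).$$
If $\beta>\beta_c$, every level set with at least two atoms contributes a positive amount. If $\beta<\beta_c$, merging some set $B$ strictly improves on $S$. This proves the first two claims.

Every denominator in the definition of $\beta_c$ is positive. Otherwise, merging that set $B$ would give $I[X;Y\mid T]=0$. Lemma 1 with $\eta=0$ would then make $T$ sufficient, although it merges distinct posteriors. Hence $\beta_c<\infty$ when $S$ takes finitely many values.

Now let the latent space be finite and let $S$ have infinitely many atoms. Infinitely many of them, say $s_0,s_1,\dots$, share a support. By data processing,
$$D_{KL}[p(Y\mid s_i)\,\|\,p(Y\mid s_0)]\le D_{KL}[s_i\,\|\,s_0]\le K$$
for a constant $K$. Take $B=\{s_0,s_i\}$ and $a_i=P(S=s_i\mid S\in B)$, so that $a_i\to0$. The denominator is at most $Ka_i$ and the numerator is at least $a_i\log(1/a_i)$. Thus $\beta_c=\infty$. □

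### A.6 Inexact Optimisation

*Proof of (3) and (4).* Assume $\Delta>0$. For $n=1$, Lemma 1 says that
$$\Delta^{3/2}\le V\,\|\mathbb E[f\mid T,X']\|.$$
Since $m_X\in[0,1]$, Pinsker's inequality gives $\|\mathbb E[f\mid T,X']\|^2\le\frac12I[X;X'\mid T]$. This proves (3).

For (4), Lemma 4 gives $\Delta\le5\sqrt\gamma\,V+B/\sqrt\Delta$ with $B=V\sqrt{\gamma\varepsilon/2}$. Either $\Delta\le B^{2/3}$ or $B/\sqrt\Delta\le B^{2/3}$, and (4) follows in both cases. □

## B Toy Model Details

### B.1 Toy Model 1

The average $\bar Y$ of the target views is sufficient for $\theta$, so $I[T;Y]=I[T;\bar Y]$. Its squared correlation with $X$ is $\rho^2=na^2/(1+(n-1)a)$. The conditional entropy power inequality, followed by concavity of the logarithm, gives the Gaussian data processing bound (Erkip & Cover, 1998):
$$I[T;\bar Y]\le-\tfrac12\log\big(1-\rho^2+\rho^2e^{-2I[X;T]}\big)\le\rho^2I[X;T].$$
At $a=\lambda_n(\gamma)\in(0,1)$ we have $\rho^2=\gamma$. Every encoder then has $\mathcal L[T]\ge0$, so the constant encoder is a minimiser in both classes. □

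### B.2 Toy Model 2

Let $Z'$ indicate that $X'$ is a word. For words $x,x'$, put $K(x,x')=\frac1k\sum_j(b\mathbf 1\{x_j=x'_j\}-1)$. Directly from the model,
$$P(x,x')=b^{-2k}\Big(\frac w4+(1-w)q^2\big(1+K(x,x')\big)\Big),\tag{9}$$
and $P(x,*)$ does not depend on $x$. Since $K$ averages to zero in each argument, $X$ is independent of $Z'$ given $Z$, and $X'$ is independent of $Z$ given $Z'$.

Let $W=X$ if $Z=1$, and let $W$ be a fresh uniform word otherwise. Then $W$ is uniform and independent of $(Z,Z')$. Given an encoder $T$ and a word $v$, let $T_v$ be the encoder that replaces any input word by $v$ before encoding. It lies in the same class as $T$ and depends on $X$ only through $Z$. Averaging over uniform $v$,
$$\mathbb E_v\mathcal L[T_v]=I[Z;T\mid W]-(1+\beta)I[T;Z'\mid W].$$
We also have
$$I[X;T]=I[W;T]+I[Z;T\mid W],\qquad I[T;X']\le I[T;Z'\mid W]+I[T;X'\mid Z'].$$
Therefore
$$\mathcal L[T]\ge\mathbb E_v\mathcal L[T_v]+I[W;T]-(1+\beta)I[T;X'\mid Z'].\tag{10}$$

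*Proof of Proposition 5.* With $w=\frac12$, equation (9) gives, for each word $x'$,
$$P(X'=x'\mid X)=b^{-k}\big(P(Z'=1\mid Z)+\tau ZK(W,x')\big),\qquad\tau=\frac{q^2}{2P(Z=1)}\le2q^2.$$
For both values of $z$ we have $P(Z'=1\mid Z=z)\ge P(\theta=0,Z=z,Z'=1)=\frac18$. Hence $\omega=P(Z'=1\mid T)\ge\frac18$. Also $\mathbb E[(1-Z)K(W,x')\mid T]=0$, because $W$ is fresh when $Z=0$.

Let $\nu_j$ be the law of $W_j$ given $T$. Given $T$ and $Z'=1$, the density of $X'$ relative to the uniform law is then
$$1+\frac\tau{\omega k}\sum_j\big(b\nu_j(x'_j)-1\big).$$
The summands are independent and centred under the uniform law. Let $u$ be uniform on $[b]$. Bounding relative entropy by the $\chi^2$ divergence,
$$I[T;X'\mid Z']\le\mathbb E\Big[\frac{\tau^2b}{\omega k^2}\sum_j|\nu_j-u|_2^2\Big]\le\frac{32bq^4}{k^2}\sum_jI[W_j;T]\le\frac{32bq^4}{k^2}I[W;T].$$
The middle step uses $|\nu_j-u|_2^2\le\frac12|\nu_j-u|_1^2\le D_{KL}[\nu_j\|u]$. The last step uses the independence of the letters.

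Under the hypothesis, (10) now forces $I[W;T]=0$ at a minimiser. The law of $T$ given $W=v$ is a fixed mixture of the encoder's outputs at $*$ and at $v$. So the encoder treats all words alike. By data processing,
$$I[X;\theta\mid T]\ge I[X;\theta\mid Z]=P(Z=1,\theta\ne0)\log b=\tfrac q2\log b.\qquad\square$$

*Proof of Proposition 2(c).* Take $w=\frac12$ and put $M=(m-1)\sqrt\gamma$. The model has $kb+1$ latent states.

If $M<9$, choose $b=2$, $k=\lfloor(m-1)/2\rfloor\ge(m-1)/3$ and $q=\sqrt M/6$. Then $32bq^4=4M^2/81<M^2/9\le k^2\gamma$. Proposition 5 gives
$$I[X;\theta\mid T]\ge\tfrac{\log2}{12}\sqrt M\ge\tfrac1{18}\log(1+\sqrt M).$$

If $M\ge9$, choose $q=\frac12$, $b=\lfloor(M/3)^{2/3}\rfloor\ge2$ and $k=\lfloor\sqrt{2b/\gamma}\rfloor+1$. Then $32bq^4=2b<k^2\gamma$ and $kb\le3b^{3/2}/\sqrt\gamma\le m-1$. Since $1+\sqrt M\le1+\sqrt3(b+1)^{3/4}\le b^3$,
$$I[X;\theta\mid T]\ge\tfrac14\log b\ge\tfrac1{12}\log(1+\sqrt M).$$

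For the Wasserstein bound, choose $q=\frac12$, $b=2$ and $k=\lfloor2/\sqrt\gamma\rfloor+1$. Now $Z$ is independent of $\theta$, so by Proposition 5 every minimiser has $p(\theta\mid T)=\pi$. Place the $2k+1\le7/\sqrt\gamma$ latent states on a grid in $[0,1]^d$ with separation at least $(2k+1)^{-1/d}$. A word appears with probability $\frac12$, and it rules out states of total prior mass $\frac14$. The mean error is therefore at least $\frac18(2k+1)^{-1/d}\ge\frac1{16}\gamma^{1/(2d)}$. □

*Optimality in Proposition 4.* Take $k=1$, $b=2$ and $q=w/(2(1-w))\le w$. Let $h(0)=\frac12$, and let $h$ take the values $0$ and $1$ on the other two states. A word appears with probability $w$, and then $m_X=\frac12\pm\frac14$. On a blank, $m_X=\frac12$. So every encoder that depends only on $Z$ has $\Delta_h=w/16$.

By (9) and the $\chi^2$ bound,
$$I[X;X'\mid Z]=I[X;X'\mid Z']=I[X;X'\mid Z,Z']\le\frac{(1-w)^2q^4}{P(Z=Z'=1)}\le wq^2\le w^3.$$
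Taking $T=Z$ and letting $w\to0$ shows that the exponent in (3) is optimal.

For (4), let $0<\gamma\varepsilon\le\frac18$ and $w=(\gamma\varepsilon)^{1/3}$. Apply (10) to a minimiser, using $I[T;X'\mid Z']\le I[X;X'\mid Z']\le w^3$. It shows that some $T_v$ is an $\varepsilon$-minimiser, and this encoder has $\Delta_h=(\gamma\varepsilon)^{1/3}/16$. □
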